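\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf A Short Proof of the Exact Cost-Increment Formula for Semilinear Evolution Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the exact cost-increment formula of Chertovskih, Pogodaev, Staritsyn, and Aguiar for control-affine semilinear equations on a Banach space, with controls in a compact convex subset of $\R^m$. The vector fields and their state derivatives are globally Lipschitz in the state, and the terminal cost is $C^1$. The proof differentiates the transported cost from the left, so that only one function is expanded, at one point. No joint continuity of the flow or of its derivative is needed. For globally Lipschitz fields and a locally Lipschitz terminal cost, the formula persists with a one-sided directional derivative in place of the gradient. For such fields and a lower semicontinuous terminal cost, we also recover the existence of optimal controls, without the structural condition on the control operator imposed in the original work.
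\end{abstract}

\section{INTRODUCTION}

Exact increment formulas express the difference between the costs of two controls as an integral with no remainder. They underlie descent methods without line search and nonclassical optimality conditions \cite{PS24,PS25,CPSA25}. Chertovskih, Pogodaev, Staritsyn, and Aguiar \cite{CPSA26} established such a formula for mild solutions of semilinear evolution equations. It is a counterpart of the Alekseev--Gr\"obner formula \cite[Thm.~I.14.5]{HNW}, which Jentzen, Lindner, and Pu\v{s}nik \cite{JLP} proved for ordinary differential equations on Banach spaces. The proofs in \cite{CPSA26} and \cite{JLP} both pass through the regularity of the linearized flow jointly in time and state, and this accounts for much of their length.

Here we avoid that step. As in \cite{CPSA26}, we follow the cost $g(t)$ of switching from a new control to a reference one at time $t$. Since $g$ is Lipschitz, it suffices to compute its \emph{left} derivative. The numbers $g(t-h)$ and $g(t)$ are values of the same function $\bar p_t$, at $x_t$ and at a nearby point, so an expansion at the fixed pair $(t,x_t)$ completes the proof. The ingredients are classical. The comparison is a needle variation ending at a Lebesgue point, as in the maximum principle \cite{PBGM}. Transporting a local defect by a Lipschitz flow is the idea behind Bressan's error estimate \cite[Ch.~2]{Bressan}.

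Our contribution is the resulting proof of \cite[Prop.~1]{CPSA26} and of the increment formula, under slightly weaker hypotheses. Section~II fixes the setting and treats the dependence of the flow on the initial state. It also covers the existence theorem of \cite{CPSA26}. Section~III states the formula, first for Lipschitz data and then for smooth data, and compares the two proofs. The appendix contains complete proofs, none of which relies on a result of \cite{CPSA26}.

\section{Problem Setting and Analytical Tools}

Let $X$ be a real Banach space, $I\doteq[0,T]$ with $T>0$, and $\alpha\ge0$. Let $U\subset\R^m$ be nonempty, compact, and convex, and put $\mathcal U\doteq L^\infty(I;U)$. Given $\ell\colon X\to\R$, the problem is
\[
({\bf P})\quad \inf_{u\in\mathcal U}\mathcal I[u],\qquad
\mathcal I[u]\doteq\ell(x^u_T)+\frac\alpha2\int_I|u(t)|^2\d t .
\]
The trajectory $x^u$ starts at a fixed $\mathrm x_0\in X$ and is the mild solution of
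\[
\dot x_t=Ax_t+F_t(x_t,u(t)),\quad
F_t(\mathrm x,\mathrm u)\doteq f_t(\mathrm x)+G_t(\mathrm x)\,\mathrm u .
\]
Here $A$ generates a $C_0$ semigroup $(S_t)$ on $X$, $f_t\colon X\to X$, and $G_t\colon X\to\mathcal L(\R^m;X)$.

\subsection{Notation, Hypotheses \& Standard Facts}

Measurability and integrals are meant in the Bochner sense, and a prime on an operator denotes its adjoint. We use two hypotheses, with a common constant $M$.

\begin{itemize}
\item[$({\bf A})$] For each $\mathrm x$, the maps $t\mapsto f_t(\mathrm x)$ and $t\mapsto G_t(\mathrm x)$ are measurable. For a.a.\ $t$, the maps $f_t$ and $G_t$ are $M$-Lipschitz on $X$, and $\|f_t(0)\|,\|G_t(0)\|\le M$.
\item[$({\bf A}_+)$] For a.a.\ $t$, the maps $f_t$ and $G_t$ are Fr\'echet differentiable, and $Df_t$, $DG_t$ are $M$-Lipschitz on $X$.
\end{itemize}
They follow from the hypotheses with the same names in \cite{CPSA26}. Set
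\[
K\doteq\sup_{t\in I}\|S_t\|,\quad
L\doteq M\bigl(1+\max_{\mathrm u\in U}|\mathrm u|\bigr),\quad
C\doteq Ke^{KLT}.
\]
For $\mathrm u\in U$ and a.a.\ $t$, the map $F_t(\cdot,\mathrm u)$ is $L$-Lipschitz. Under $({\bf A}_+)$, so is its derivative. We need three standard facts.

\emph{Well-posedness.} Let $N_t(\mathrm x)\in X$ be measurable in $t$ and, for a.a.\ $t$, $L$-Lipschitz in $\mathrm x$, with $N_t(0)$ essentially bounded. If $y$ is continuous, then $t\mapsto N_t(y_t)$ is essentially bounded and measurable (approximate $y$ by step functions). The equation
\begin{equation}\label{mild}
y_t=S_{t-s}\,\mathrm x+\int_s^tS_{t-\tau}N_\tau(y_\tau)\d\tau
\end{equation}
has a unique solution in $C([s,T];X)$, by contraction in the norm $\sup_te^{-\lambda t}\|y_t\|$ with $\lambda>KL$; cf.\ \cite[Ch.~6]{Pazy}. For $N_t=F_t(\cdot,u(t))$ we denote it by $\Phi^u_{s,t}(\mathrm x)$. Thus $x^u_t=\Phi^u_{0,t}(\mathrm x_0)$, and uniqueness gives $\Phi^u_{t,T}\circ\Phi^u_{s,t}=\Phi^u_{s,T}$ and $x^u_t=\Phi^u_{s,t}(x^u_s)$ for $s\le t$.

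\emph{Gr\"onwall's estimate.} Let $v$ and $r\ge0$ be integrable on $[s,T]$, and suppose that
\begin{equation}\label{hyp}
\begin{gathered}
e_t=S_{t-s}\,\eta+\int_s^tS_{t-\tau}v_\tau\d\tau,\\
\|v_\tau\|\le L\|e_\tau\|+r(\tau)\quad\text{a.e.}
\end{gathered}
\end{equation}
Then $\|e_t\|\le K(\|\eta\|+\int_s^tr)+KL\int_s^t\|e_\tau\|\d\tau$, and hence
\begin{equation}\label{gron}
\|e_t\|\le C\Bigl(\|\eta\|+\int_s^tr(\tau)\d\tau\Bigr),\quad t\in[s,T].
\end{equation}

\emph{Lebesgue points} \cite[Ch.~II]{DU}. If $b\in L^1(I;X)$, then for a.a.\ $t\in(0,T)$,
\begin{equation}\label{leb}
\lim_{h\downarrow0}\frac1h\int_{t-h}^t\|b_\tau-b_t\|\d\tau=0 .
\end{equation}

\subsection{Dependence of the Flow on the Initial State}

Fix a reference control $\bar u\in\mathcal U$, and write $\bar F_t\doteq F_t(\cdot,\bar u(t))$, $\bar\Phi\doteq\Phi^{\bar u}$, and $\bar x\doteq x^{\bar u}$. The only regularity of the flow that we use concerns a fixed initial time.

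\begin{lemma}\label{lem}
Let $s\in I$. Under $({\bf A})$, the map $\bar\Phi_{s,T}$ is $C$-Lipschitz on $X$. Under $({\bf A})$ and $({\bf A}_+)$, it is Fr\'echet differentiable on $X$.
\end{lemma}

The proof is the usual linearization, also used in \cite{CPSA26}. We include it to keep the argument self-contained.

\subsection{Existence of a Minimizer}

\begin{theorem}\label{thm:ex}
If $({\bf A})$ holds and $\ell$ is lower semicontinuous, then $({\bf P})$ has a minimizer in $\mathcal U$.
\end{theorem}

This contains \cite[Thm.~1]{CPSA26}, where the operators $G_t(\mathrm x)$ are also required to map into a fixed subspace spanned by $m$ vectors. The mechanism of the proof is known: it goes back to Ball, Marsden, and Slemrod \cite{BMS} for bilinear systems, and Dirr \cite{Dirr} proves the related compactness for semilinear ones. Theorem~\ref{thm:ex} is not used in Section~III.

\section{The Increment Formula via Left Derivatives}

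Take a second control $u\in\mathcal U$ with trajectory $x\doteq x^u$. Following \cite{CPSA26}, put
\[
\bar p_t\doteq\ell\circ\bar\Phi_{t,T},\qquad g(t)\doteq\bar p_t(x_t),
\]
so that $g(0)=\ell(\bar x_T)$ and $g(T)=\ell(x_T)$. The trajectory $x$ solves the reference equation with the additional forcing
\[
b_t\doteq G_t(x_t)\bigl(u(t)-\bar u(t)\bigr),\qquad b\in L^\infty(I;X).
\]
The defect that this forcing produces on $[s,t]$ is
\[
\delta_{s,t}\doteq x_t-\bar\Phi_{s,t}(x_s).
\]
Since $\bar\Phi_{s,T}=\bar\Phi_{t,T}\circ\bar\Phi_{s,t}$, we have
\begin{equation}\label{key}
\bar\Phi_{s,T}(x_s)=\bar\Phi_{t,T}(x_t-\delta_{s,t}),\qquad s\le t.
\end{equation}
Thus $g(s)=\bar p_t(x_t-\delta_{s,t})$: all earlier values of $g$ are values of the single function $\bar p_t$. We show that $\delta_{t-h,t}=hb_t+o(h)$ for a.a.\ $t$, and this identifies $g'(t)$. No smoothness is involved, so we state this step for Lipschitz data. Write
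\[
\partial^-\varphi(\mathrm x;\xi)\doteq\lim_{h\downarrow0}\frac{\varphi(\mathrm x)-\varphi(\mathrm x-h\xi)}{h}
\]
whenever the limit exists.

\begin{proposition}\label{pro}
Assume $({\bf A})$, let $\ell$ be locally Lipschitz, and let $u,\bar u\in\mathcal U$. Then $g$ is Lipschitz on $I$. For a.a.\ $t$, the derivative $\partial^-\bar p_t(x_t;b_t)$ exists and equals $g'(t)$. In particular,
\begin{equation}\label{lipform}
\ell(x_T)-\ell(\bar x_T)=\int_I\partial^-\bar p_t(x_t;b_t)\d t .
\end{equation}
\end{proposition}

\medskip
For smooth data this is the formula of \cite{CPSA26}.

\begin{theorem}\label{thm:main}
Assume $({\bf A})$, $({\bf A}_+)$, and $\ell\in C^1(X)$, and let $u,\bar u\in\mathcal U$. Then each $\bar p_t$ is Fr\'echet differentiable, the function $g$ is Lipschitz, hence absolutely continuous, and
\begin{equation}\label{der}
g'(t)=\bigl(u(t)-\bar u(t)\bigr)^TG_t(x_t)'D\bar p_t(x_t)
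\end{equation}
for a.a.\ $t\in I$. Consequently,
\begin{equation}\label{inc}
\mathcal I[u]-\mathcal I[\bar u]=\int_I\Bigl(\bar H_t(x_t,u(t))-\bar H_t(x_t,\bar u(t))\Bigr)\d t,
\end{equation}
where $\bar H_t(\mathrm x,\mathrm u)\doteq\frac\alpha2|\mathrm u|^2+\mathrm u^TG_t(\mathrm x)'D\bar p_t(\mathrm x)$.
\end{theorem}

\medskip
Proposition~1 of \cite{CPSA26} assumes in addition that $\ell$ is Lipschitz on bounded sets. As in that paper, \eqref{inc} shows that $\mathcal I[u]\le\mathcal I[\bar u]$ whenever $\bar H_t(x_t,u(t))\le\bar H_t(x_t,\bar u(t))$ a.e.

\subsection{Comparison with the Original Proof}

The proof in \cite{CPSA26} takes right differences,
\[
g(t+h)-g(t)=\bar p_{t+h}(x_{t+h})-\bar p_{t+h}\bigl(\bar\Phi_{t,t+h}(x_t)\bigr).
\]
Both the function being expanded and the base point then move with $h$. One needs a Taylor remainder that is uniform in $h$, and one must pass from $D\bar p_{t+h}$ to $D\bar p_t$. For this purpose \cite{CPSA26} first proves the joint continuity of the flow and of its derivative. With \eqref{key} these steps disappear, and we neither use nor reprove those continuity statements.

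There is a second saving. We apply \eqref{leb} once, to the function $b$. This replaces the separate treatment of $u$, $\bar u$, and $G$ in \cite{CPSA26}, including the construction of common Lebesgue points over a dense subset of the trajectory.

\subsection{Illustration: The Translation Semigroup}

The time regularity that we avoid is indeed weak. Take $X=C_0(\R)$, $S_t\mathrm x=\mathrm x(\cdot+t)$, $f=0$, $\bar u=0$, a constant $G$, and $\ell(\mathrm x)=\mathrm x(0)$. Theorem~\ref{thm:main} applies, and $\bar p_t(\mathrm x)=\mathrm x(T-t)$. This may be nowhere differentiable in $t$, so the chain rule for jointly $C^1$ maps used in \cite{JLP} is unavailable. Moreover,
\[
\|D\bar p_t(\mathrm x)-D\bar p_s(\mathrm x)\|=2\qquad\text{for all }s\ne t .
\]
Hence the continuity of $D\bar p$ invoked in \cite[Eq.~(18)]{CPSA26} holds in general only in the weak$^*$ sense, and applying it to vectors that vary with $h$ requires a further argument. With left differences the question does not arise.

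\section{CONCLUSION}

For globally Lipschitz fields and a locally Lipschitz terminal cost, the increment identity \eqref{lipform} follows from the composition rule, Gr\"onwall's inequality, and Lebesgue's differentiation theorem. Smoothness of the data serves only to write its integrand as a gradient. The closed-loop equation and the sample-and-hold algorithm of \cite{CPSA26} are not analyzed here.

\section*{Appendix: Proofs of the Results}

\subsection{Proof of Lemma~\ref{lem}}

Let $y_t\doteq\bar\Phi_{s,t}(\mathrm x)$ and $y^\eta_t\doteq\bar\Phi_{s,t}(\mathrm x+\eta)$. The difference $y^\eta-y$ satisfies \eqref{hyp} with $r=0$, so \eqref{gron} gives the Lipschitz bound.

Assume $({\bf A}_+)$ and put $B_t\doteq D\bar F_t(y_t)$. Then $\|B_t\|\le L$ a.e. For each $\xi\in X$, the map $t\mapsto B_t\xi$ is measurable, being the a.e.\ limit of $n\bigl(\bar F_t(y_t+\xi/n)-\bar F_t(y_t)\bigr)$. Let $z$ solve \eqref{mild} with $N_t=B_t$ and initial value $\eta$. It is linear in $\eta$, and $\|z_t\|\le C\|\eta\|$ by \eqref{gron}.

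The function $e\doteq y^\eta-y-z$ has the form \eqref{hyp} with initial value $0$ and
\begin{align*}
v_\tau={}&\bigl[\bar F_\tau(y^\eta_\tau)-\bar F_\tau(y_\tau+z_\tau)\bigr]\\
&+\bigl[\bar F_\tau(y_\tau+z_\tau)-\bar F_\tau(y_\tau)-B_\tau z_\tau\bigr].
\end{align*}
The first bracket has norm at most $L\|e_\tau\|$. The second has norm at most $L\|z_\tau\|^2$, because $D\bar F_\tau$ is $L$-Lipschitz. By \eqref{gron}, $\|e_T\|\le C^3LT\|\eta\|^2$. Hence the bounded linear map $\eta\mapsto z_T$ is the Fr\'echet derivative of $\bar\Phi_{s,T}$ at $\mathrm x$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ex}}

The set $\mathcal U$ is bounded, closed, and convex in $L^2(I;\R^m)$. So a minimizing sequence $(u^n)$ may be assumed to converge weakly in $L^2$ to some $u\in\mathcal U$. Put $x\doteq x^u$, $x^n\doteq x^{u^n}$, and
\[
w^n_t\doteq\int_0^tS_{t-\tau}G_\tau(x_\tau)\bigl(u^n(\tau)-u(\tau)\bigr)\d\tau .
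\]
For each component $j$ and each $k\in L^1([0,t];X)$, the integral $\int_0^t(u^n_j-u_j)\,k\d\tau$ tends to $0$ in norm. Indeed, this holds for simple $k$ by weak convergence, and extends by density because the controls are uniformly bounded. Taking for $k_\tau$ the $m$ columns of $S_{t-\tau}G_\tau(x_\tau)$, we get $w^n_t\to0$ for every $t$. The functions $w^n$ are also uniformly bounded.

The function $e\doteq x^n-x-w^n$ satisfies \eqref{hyp} with $s=0$, $\eta=0$,
\[
v_\tau=F_\tau(x^n_\tau,u^n(\tau))-F_\tau(x_\tau,u^n(\tau)),\quad r(\tau)=L\|w^n_\tau\| .
\]
By \eqref{gron} and dominated convergence,
\[
\|x^n_T-x_T\|\le\|w^n_T\|+CL\int_I\|w^n_\tau\|\d\tau\to0 .
\]
Since $\ell$ is lower semicontinuous and the $L^2$ norm is weakly lower semicontinuous, $\mathcal I[u]\le\liminf_n\mathcal I[u^n]$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pro}}

Let $\beta\doteq\|b\|_{L^\infty}$. Since $F_\tau(x_\tau,u(\tau))=\bar F_\tau(x_\tau)+b_\tau$, subtracting the equations for $x$ and $\bar\Phi_{s,\cdot}(x_s)$ on $[s,T]$ gives
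\begin{equation}\label{defect}
\delta_{s,t}=\int_s^tS_{t-\tau}v_\tau\d\tau,\qquad
\|v_\tau-b_\tau\|\le L\|\delta_{s,\tau}\|,
\end{equation}
where $v_\tau\doteq b_\tau+\bar F_\tau(x_\tau)-\bar F_\tau(x_\tau-\delta_{s,\tau})$. By \eqref{gron} with $r=\beta$,
\begin{equation}\label{small}
\|\delta_{s,t}\|\le C\beta\,(t-s).
\end{equation}

\medskip\noindent
\emph{Lipschitz continuity.} By \eqref{key}, \eqref{small}, and the first part of Lemma~\ref{lem}, the curve $t\mapsto\bar\Phi_{t,T}(x_t)$ is $C^2\beta$-Lipschitz. Its composition $g$ with $\ell$ is therefore locally Lipschitz on the compact interval $I$, hence Lipschitz.

\medskip\noindent
\emph{Left derivative.} Fix $t\in(0,T)$ at which $g$ is differentiable and \eqref{leb} holds. Almost every $t$ qualifies. In \eqref{defect} take $s=t-h$ and write $v_\tau=b_t+(b_\tau-b_t)+(v_\tau-b_\tau)$. Using \eqref{small} for the last term, we obtain
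\begin{align*}
\Bigl\|\frac{\delta_{t-h,t}}h-b_t\Bigr\|\le{}&\sup_{0\le\sigma\le h}\|S_\sigma b_t-b_t\|\\
&+\frac Kh\int_{t-h}^t\|b_\tau-b_t\|\d\tau+KLC\beta h .
\end{align*}
As $h\downarrow0$, the first term vanishes by strong continuity of the semigroup, and the second by \eqref{leb}. Thus $\delta_{t-h,t}=hb_t+o(h)$. The fixed function $\bar p_t=\ell\circ\bar\Phi_{t,T}$ is Lipschitz near $x_t$, so \eqref{key} yields
\[
g(t-h)=\bar p_t(x_t-\delta_{t-h,t})=\bar p_t(x_t-hb_t)+o(h).
\]
Subtract this from $g(t)=\bar p_t(x_t)$ and divide by $h$. The left side tends to $g'(t)$, so $\partial^-\bar p_t(x_t;b_t)$ exists and equals $g'(t)$. Integrating the derivative of the Lipschitz function $g$ over $I$ gives \eqref{lipform}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

A $C^1$ function is locally Lipschitz, so Proposition~\ref{pro} applies. By Lemma~\ref{lem} and the chain rule, $\bar p_t$ is Fr\'echet differentiable, with $D\bar p_t(\mathrm x)=D\ell(\bar\Phi_{t,T}(\mathrm x))\circ D\bar\Phi_{t,T}(\mathrm x)$. Hence
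\[
g'(t)=\partial^-\bar p_t(x_t;b_t)=D\bar p_t(x_t)[b_t]\quad\text{a.e.},
\]
which is \eqref{der}. In particular, the right side of \eqref{der} is measurable and essentially bounded. Adding $\frac\alpha2\int_I(|u|^2-|\bar u|^2)\d t$ to \eqref{lipform} gives \eqref{inc}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{PS24} N.~I. Pogodaev and M.~V. Staritsyn, ``Exact formulae for the increment of the objective functional and necessary optimality conditions, alternative to Pontryagin's maximum principle,'' \emph{Sbornik: Mathematics}, vol.~215, no.~6, pp.~790--822, 2024.

\bibitem{PS25} N.~Pogodaev and M.~Staritsyn, ``Super-duality and necessary optimality conditions of order `infinity' in optimal control theory,'' arXiv:2502.01274, 2025.

\bibitem{CPSA25} R.~Chertovskih, N.~Pogodaev, M.~Staritsyn, and A.~P. Aguiar, ``Indirect methods in optimal control on Banach spaces,'' arXiv:2512.10831, 2025.

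\bibitem{CPSA26} R.~Chertovskih, N.~Pogodaev, M.~Staritsyn, and A.~P. Aguiar, ``Exact cost-increment formula for optimal control of semilinear evolution equations,'' arXiv:2603.16383, 2026.

\bibitem{HNW} E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner, \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}, 2nd~ed. Springer, 1993.

\bibitem{JLP} A.~Jentzen, F.~Lindner, and P.~Pu\v{s}nik, ``On the Alekseev--Gr\"obner formula in Banach spaces,'' arXiv:1810.10030, 2018.

\bibitem{PBGM} L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze, and E.~F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.

\bibitem{Bressan} A.~Bressan, \emph{Hyperbolic Systems of Conservation Laws: The One-Dimensional Cauchy Problem}. Oxford University Press, 2000.

\bibitem{Pazy} A.~Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.

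\bibitem{DU} J.~Diestel and J.~J. Uhl, Jr., \emph{Vector Measures}. American Mathematical Society, 1977.

\bibitem{BMS} J.~M. Ball, J.~E. Marsden, and M.~Slemrod, ``Controllability for distributed bilinear systems,'' \emph{SIAM J. Control Optim.}, vol.~20, no.~4, pp.~575--597, 1982.

\bibitem{Dirr} G.~Dirr, ``Compactness of fixed point maps and the Ball--Marsden--Slemrod conjecture,'' arXiv:2111.10460, 2021.

\end{thebibliography}

\end{document}
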